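# The Sample Cost of Aggregating Markov Decision Processes in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract** An unknown Markov decision process with $S$ states and $A$ actions has a perfect aggregation into $K$ meta-states. We ask how many samples it takes to find an $\varepsilon$-aggregation of at most this size. For transitions of bounded support we determine the answer up to logarithmic factors. Without a limit on computation it is $SA/\varepsilon^2$. In polynomial time it is $SAK^2/\varepsilon^2$ if the samples are allocated in advance, and $S(A+K)/\varepsilon^2$ if they are allocated adaptively. The two computational lower bounds assume $\mathrm{NP}\ne\mathrm{RP}$ and the randomized exponential time hypothesis, respectively. Their $K$-dependent terms persist if the state space only has to shrink by one percent.

## 1 Introduction

A learner who wants to aggregate the states of a Markov decision process (MDP) has to decide from confidence intervals which states belong together. The algorithm UCAgg of Ortner [17] shows the resulting dilemma. One would like a *neat* aggregation, in which the intervals in each meta-state have a common point, but small neat aggregations are hard to compute. Merging along chains of overlapping intervals is easy, but it multiplies the error by the length of the chains, their *connectivity*.

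It is not clear that this dilemma is real. The hardness concerns intervals chosen by an adversary, whereas a learner's intervals come from independent samples. Moreover, if the true parameters were known, the smallest perfect aggregation could be computed in polynomial time [8]. So does an efficient learner really have to pay for connectivity?

We show that it does, and that the price depends on how the samples are allocated. Suppose that the MDP has a perfect aggregation with $K$ meta-states and transitions of bounded support. Up to logarithmic factors, the number of samples needed to find an $\varepsilon$-aggregation with at most $K$ meta-states is as follows.

| | non-adaptive sampling | adaptive sampling |
|---|---|---|
| unlimited computation | $SA/\varepsilon^2$ | $SA/\varepsilon^2$ |
| polynomial time | $SAK^2/\varepsilon^2$ | $S(A+K)/\varepsilon^2$ |

Thus adaptivity is of essentially no statistical use here, yet it removes a part of the computational price, and only a part. The lower bounds in the second row hold for $5\le K\le S^{1-\alpha}$, with any fixed $\alpha>0$, and rest on worst-case complexity assumptions.

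Most earlier work on computing approximate aggregations takes the model as given. Dean, Givan and Leach [4] introduced approximate partition refinement, and hardness of exact minimization is shown in [4,6]. The question closest to ours is that of Kiefer and Tang [14], who try to recover a small quotient of a Markov chain from a sampled or perturbed copy. They bound the error of their efficient algorithms and assess the size of the output experimentally. We are not aware of an earlier lower bound on the number of samples needed for efficient aggregation. Section 7.1 contains further comparisons.

## 2 Setting

We consider MDPs with $S\ge2$ states, $A$ actions, mean rewards $r(s,a)$ and transition probabilities $p(s'|s,a)$. Rewards are Bernoulli, which is no restriction, as rewards in $[0,1]$ can be rounded at random. For a set $X$ of states let $p(X|s,a):=\sum_{s'\in X}p(s'|s,a)$. By $\Gamma$ we denote an upper bound on the support sizes of the distributions $p(\cdot|s,a)$. One can always take $\Gamma=S$.

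**Definition 1** A partition of the state space into *meta-states* is an *$\varepsilon$-aggregation* if for all $s,s'$ in the same meta-state, all actions $a$ and all meta-states $X$,
$$|r(s,a)-r(s',a)|\le\varepsilon\qquad\text{and}\qquad|p(X|s,a)-p(X|s',a)|\le\varepsilon .$$
It is *strong* if this also holds for all unions $X$ of meta-states, and *perfect* if $\varepsilon=0$.

Our algorithms produce strong aggregations, while our lower bounds hold for the weaker notion, which is that of [4,17]. In an MDP of diameter $D$, passing to a strong $\varepsilon$-aggregation changes the optimal average reward by at most $2\varepsilon(D+1)$ [18, Theorem 1].

Throughout, the MDP is assumed to have a perfect aggregation with at most $K\le S$ meta-states. We fix one and call its meta-states *classes*. Different classes may be arbitrarily similar.

**Definition 2** A *learner* is given $S,A,K,\Gamma,\varepsilon$, takes samples, and outputs a partition. A *sample* of $(s,a)$ is an independent draw of the reward and the next state. The learner is *non-adaptive* if it fixes the number of samples of each pair, possibly at random, before seeing any of them. It is *efficient* if it runs in time polynomial in $S$, $A$ and $1/\varepsilon$.

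## 3 Neat Aggregation

We first settle the case of unlimited computation, which only needs standard arguments.

**Theorem 1** *(i) There is a non-adaptive learner which takes $O\big(SA(\Gamma+\log(SA))/\varepsilon^2\big)$ samples and with probability at least $2/3$ outputs a strong $\varepsilon$-aggregation with at most $K$ meta-states.*

*(ii) Let $2\le K\le S/3$ and $\varepsilon\le1/10$. A learner that with probability at least $2/3$ outputs an $\varepsilon$-aggregation with at most $K$ meta-states needs $SA/(45\varepsilon^2)$ samples, even for $\Gamma=1$.*

*Proof* (i) Each support has at most $2^\Gamma$ subsets. By Hoeffding's inequality, with probability at least $2/3$ all $r(s,a)$ and all $p(X|s,a)$ are therefore estimated within $\varepsilon/4$. Search exhaustively for a strong $\varepsilon/2$-aggregation of the empirical MDP with at most $K$ meta-states. (This is neatness for intervals of radius $\varepsilon/4$.) The partition into classes qualifies, and any partition that qualifies is a strong $\varepsilon$-aggregation of the true MDP.

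(ii) In $M_0$ let all transitions lead to one fixed state and let all mean rewards be $1/2$. Obtain $M_{s,a}$ by raising $r(s,a)$ to $1/2+2\varepsilon$. Let $E_s$ be the event that the output has at most $K$ meta-states, one of which is $\{s\}$. Under $M_{s,a}$ it has probability at least $2/3$. Under $M_0$ its probability is at most $1/3$ on average over $s$. Each sample of $(s,a)$ contributes at most $10\varepsilon^2$ to the Kullback–Leibler divergence of the two experiments. For a budget of $T$ samples, the inequalities of Pinsker and Jensen give $1/3\le\sqrt{5\varepsilon^2T/(SA)}$. ∎

## 4 Efficient Aggregation

### 4.1 The Algorithm

A *test* for a partition is a function on the states of the form $f(s)=r(s,a)$ or $f(s)=p(X|s,a)$, where $X$ is a union of meta-states. Algorithm 1 refines a partition until no test varies much within a meta-state. The splitting routines are designed so that they never cut through a class.

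**Algorithm 1** Aggregation by refinement

> 1. Take $O\big((\min\{K,\Gamma\}+\log(SA))/\varepsilon^2\big)$ *pilot* samples of each state-action pair. For a test $f$, let $\bar f$ be its estimate from these samples.
> 2. Start with a single meta-state.
> 3. While there are a test $f$ and states $s,s'$ in a common meta-state $B$ with $\bar f(s)-\bar f(s')>3\varepsilon/4$, split $B$ according to $f$, using fresh samples and one of the following routines:
>    - (a) cut at many gaps between the values of $f$ at once (Section 5.2);
>    - (b) cut at a random threshold, sampling heavily only near it (Section 5.3).
> 4. Output the partition.

The condition in step 3 is easy to check. For given $s,s',a$, the best set $X$ is the union of those meta-states whose pilot probability is larger under $(s,a)$ than under $(s',a)$.

### 4.2 Sample Bounds for Efficient Aggregation

**Theorem 2** *Algorithm 1 gives efficient learners which with probability at least $2/3$ output a strong $\varepsilon$-aggregation with at most $K$ meta-states.*

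*(i) With routine (a), the learner is non-adaptive and takes $O\big(SAK^2\log(SA)/\varepsilon^2\big)$ samples.*

*(ii) With routine (b), the number of samples is*
$$O\left(\frac{SA\big(\min\{K,\Gamma\}+\log(SA)\big)+SK\log^4S}{\varepsilon^2}\right).$$

For the lower bounds, fix $\alpha\in(0,1)$. Let $K$, $A$ and $1/\varepsilon$ be integer-valued functions of $S$ which are polynomially bounded and computable in time polynomial in $S$. Assume that $5\le K\le S^{1-\alpha}$ and $\varepsilon\le1/10$ for large $S$.

We say that a learner *compresses* if for all large $S$ and every MDP with these parameters and $\Gamma=4$, it outputs with probability at least $2/3$ an $\varepsilon$-aggregation with at most $0.99\,S$ meta-states. We use the *randomized exponential time hypothesis* in the form that no randomized algorithm decides 3-SAT with $m$ clauses in time $2^{o(m)}$, cf. [10].

**Theorem 3** *There is an absolute constant $c>0$ such that the following holds.*

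*(i) Unless $\mathrm{NP}=\mathrm{RP}$, no efficient non-adaptive learner compresses with $c\,SAK^2/\varepsilon^2$ samples.*

*(ii) Let $\beta>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient learner compresses with $S^{1-\beta}K/\varepsilon^2$ samples. Under the randomized exponential time hypothesis, none does so with $SK/(\varepsilon^2\log^4S)$ samples.*

The case $A=1$ is included, so the theorem also applies to lumping Markov chains with rewards.

## 5 Proof of Theorem 2

### 5.1 Preliminaries

Call a partition *safe* if each meta-state is a union of classes. A safe partition has at most $K$ meta-states. Its tests are constant on classes and so take at most $K$ values.

The unions of classes meet the support of $p(\cdot|s,a)$ in at most $2^{\min\{K,\Gamma\}}$ different sets. With probability at least $0.9$, the pilot estimates of all tests of all safe partitions are thus correct within $\varepsilon/8$. Assume this from now on. If the algorithm stops at a safe partition, then this partition is a strong $\varepsilon$-aggregation. If it calls a routine at a safe partition, then
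$$\max_{s\in B}f(s)-\min_{s\in B}f(s)>\varepsilon/2. \tag{1}$$

Let $\lambda:=\frac12\log(100S^3)$. To estimate $f(s)$ *with accuracy* $\eta$ means to average over $\lceil\lambda/\eta^2\rceil$ fresh samples. Given the past, the error exceeds $\eta$ with probability at most $1/(50S^3)$.

We will see that as long as all estimates are accurate, each call properly refines the partition and keeps it safe. Hence there are fewer than $K$ calls. They involve at most $5S^3$ estimates, so that an inaccurate one occurs with probability at most $0.1$. The learner gives up if it would exceed its sample budget or a suitable polynomial time bound.

### 5.2 Splitting at Gaps

Routine (a) runs stages $j=1,2,4,\dots$ with $j<K$. In stage $j$ it estimates $f$ on $B$ with accuracy
$$\eta_j:=\frac{\varepsilon}{28\sqrt{jK}},$$
sorts the estimates, and places a cut wherever two consecutive ones differ by more than $2\eta_j$. If there are at least $j$ cuts, it splits $B$ at all of them and returns. Otherwise it proceeds to the next stage.

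Estimates within a class differ by at most $2\eta_j$, so safety is preserved. To see that some stage returns, let $g_1\ge\dots\ge g_{K-1}$ be the gaps between consecutive values of $f$ on $B$, padded with zeros. Each gap larger than $4\eta_j$ produces its own cut in stage $j$. So if stage $j$ does not return, then $g_j\le4\eta_j$. If no stage returned, we would get
$$\sum_{i<K}g_i\;\le\sum_{j=1,2,4,\dots<K}j\,g_j\;\le\;\frac{\varepsilon}{7\sqrt K}\cdot\frac{\sqrt K}{1-1/\sqrt2}\;<\;\frac\varepsilon2,$$
contradicting (1).

A call that returns in stage $j$ has at most $j$ stages, uses $O(jK\lambda/\varepsilon^2)$ samples of any one pair, and adds at least $j$ meta-states. The values of $j$ therefore sum to less than $K$ over all calls. It suffices to draw $O(K^2\lambda/\varepsilon^2)$ samples of each pair in advance and to use them up in order. This proves (i).

### 5.3 Splitting at a Random Threshold

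Let $H:=\lceil\log_2S\rceil$, $w:=\varepsilon/(16H)$ and $\ell^*:=\lceil\log_2(8K)\rceil$. For $s\in B$ and $0\le\ell\le\ell^*$, let $\hat f_\ell(s)$ be an estimate with accuracy $w2^{-\ell}$. In the analysis we regard all these estimates as fixed at the start of the call. Routine (b) takes the samples for an estimate only when it first reads it.

The routine reads $\hat f_0$ on all of $B$ and computes a median $y_0$ of these values. By (1), some value is more than $\varepsilon/4-w\ge3wH$ away from $y_0$. Replacing $f$ by $1-f$ if necessary, we may assume that it lies above $y_0$. Set
$$y_i:=y_0+3wi,\qquad n_i:=\big|\{s\in B:\hat f_0(s)>y_i\}\big|.$$
Then $1\le n_H\le\dots\le n_0\le|B|/2$. As in region growing [15], there is an $i<H$ with $n_i\le2n_{i+1}$, and the routine fixes such an $i$.

Next it draws $\tau$ uniformly from $(y_i+w,\,y_i+2w)$ and tries to determine
$$B':=\{s\in B:f(s)>\tau\}.$$
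States with $\hat f_0(s)\le y_i$ are not in $B'$, and states with $\hat f_0(s)>y_{i+1}$ are. At most $n_{i+1}$ states remain. For each of them the routine reads $\hat f_1(s),\hat f_2(s),\dots$ until $|\hat f_\ell(s)-\tau|>w2^{-\ell}$, which decides whether $s\in B'$. If some state is still undecided at level $\ell^*$, it tries again with a new $\tau$. Otherwise it splits off $B'$. This preserves safety, and
$$1\le n_{i+1}\le|B'|\le|B|/2. \tag{2}$$

An attempt can fail only if $\tau$ is within $2w2^{-\ell^*}\le w/(4K)$ of one of the at most $K$ values of $f$. This has probability at most $1/2$.

In one attempt, a given estimate $\hat f_\ell(s)$ with $\ell\ge2$ is read only if $|\hat f_{\ell-1}(s)-\tau|\le w2^{1-\ell}$. This has probability at most $2^{2-\ell}$, a bound which is trivial for $\ell=1$. The estimate costs $O(4^\ell\lambda/w^2)$ samples. Summing over $\ell\le\ell^*$, each of the remaining states costs $O(K\lambda/w^2)$ in expectation. By Wald's identity, the expected cost of the call is
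$$O\big((S+Kn_{i+1})\,\lambda/w^2\big). \tag{3}$$

### 5.4 Summing over Splits

We use the halving argument of Hopcroft [9]. By (2), a state can belong to $B'$ in at most $\log_2S$ calls. Hence the numbers $n_{i+1}$ in (3) sum to at most $S\log_2S$ over all calls. As there are fewer than $K$ calls, their expected total cost, up to the first call with an inaccurate estimate, is
$$O\big(SK\lambda\log S/w^2\big)=O\big(SK\log^4S/\varepsilon^2\big).$$
By Markov's inequality, with probability at least $0.9$ neither this cost nor the running time exceeds twenty times the bound on its expectation. The total failure probability is at most $0.3$, which proves (ii). ∎

## 6 Proof of Theorem 3

We turn a learner into a randomized algorithm for 3-SAT. The hard MDPs contain a chain of about $K/2$ reward levels. Any useful aggregation has to cut this chain, and the cut reveals a satisfying assignment. The difficulty is that the rewards themselves depend on such an assignment, so that the reduction has to produce samples of an MDP it does not know.

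### 6.1 Preliminaries

An *exact formula* is a list of triples of Boolean variables, with repetitions allowed. A *solution* sets exactly one of the three entries of each triple to $1$. The *size* is the number of variables plus the number of triples.

Any constraint on boundedly many variables can be expressed by boundedly many triples with auxiliary variables of its own [19]. Indeed, the triple $(t,o,o)$ forces $o=0$, and $(x,\bar x,o)$ then forces $\bar x=1-x$. The clause $x\vee y\vee z$ holds if and only if the triples $(\bar x,a_1,a_2)$, $(y,a_2,a_3)$, $(\bar z,a_3,a_4)$ can be satisfied. Whenever we use this translation, we fix the values of the auxiliary variables as functions of the variables of their constraint.

We also need the following *parity fact*. In a connected graph with edge variables $y_e\in\mathbb F_2$, the equations $\sum_{e\ni v}y_e=b_v$, one for each vertex $v$, are solvable if and only if $\sum_vb_v=0$. In that case the number of solutions does not depend on $b$.

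The reductions sample from distributions with efficiently computable rational weights. We ignore the exponentially small error of doing so with fair bits. The learner is always stopped when it exceeds its time or sample bound.

### 6.2 The Hard MDPs

Let $L:=\lfloor(K-1)/2\rfloor\ge\max\{2,K/3\}$, and let $\Phi$ be an exact formula with triples $C_1,\dots,C_J$ and
$$\operatorname{size}(\Phi)\le S/(400L). \tag{4}$$
Since $S/L\ge S^\alpha$, for large $S$ there is a prime $q$ with $0.99\,S<Lq\le0.995\,S$. Define reward levels
$$\mu_i:=\tfrac12-\varepsilon+2\varepsilon i/L\qquad(0\le i\le L).$$
Given solutions $\xi_0,\dots,\xi_{L-1}$ of $\Phi$ and an action $a^*$, we define an MDP with two kinds of states. Under $a^*$ they behave as follows.

- There are $S-Lq$ *leaves*, all of which move to the state $u_0$ defined below. For $0\le i\le L$, leaf $z_i$ has mean reward $\mu_i$. For $0\le i<L$ and each variable $x$, leaf $s_{i,x}$ has mean reward $\mu_{i+\xi_i(x)}$. By (4) there is room for these leaves. All further leaves have mean reward $\mu_0$.
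- There are $Lq$ *ring states* $u_t$, $t\in\mathbb Z_{Lq}$. Write $t=i+Lj$ with $0\le i<L$ and $0\le j<q$. The reward of $u_t$ is $1$ if $i=0$, and $0$ otherwise. With probability $1/4$ each, $u_t$ moves to $u_{t+1}$ and to three leaves, counted with multiplicity. If $1\le j\le J$, these are the $s_{i,x}$ with $x$ in $C_j$. Otherwise they are $z_i,z_i,z_{i+1}$.

All other actions give reward $0$ and lead to $u_0$. Note that the solutions only enter the rewards of the leaves $s_{i,x}$.

**Lemma 1** *This MDP has a perfect aggregation with $2L+1\le K$ meta-states. From any $\varepsilon$-aggregation with at most $0.99\,S$ meta-states one can efficiently compute a solution of $\Phi$, without knowing the $\xi_i$.*

*Proof* Let $Z_i$ be the set of leaves with mean reward $\mu_i$, and let $U_i:=\{u_t:t\equiv i\bmod L\}$. As $\xi_i$ is a solution, every state in $U_i$ moves to $U_{i+1}$, $Z_i$ and $Z_{i+1}$ with probabilities $\frac14$, $\frac12$ and $\frac14$. So these sets form a perfect aggregation.

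Now consider an $\varepsilon$-aggregation with at most $0.99\,S<Lq$ meta-states, and write $\sim$ for lying in the same meta-state. The rewards prevent a ring state from sharing a meta-state with a leaf. Since $\varepsilon<1/4$, it follows that $u_t\sim u_{t'}$ implies $u_{t+1}\sim u_{t'+1}$.

Some two ring states share a meta-state, so there is a $d\ne0$ with $u_t\sim u_{t+d}$ for all $t$. Comparing the rewards of $u_0$ and $u_d$ shows that $d$ is a multiple of $L$. These multiples form a group of prime order $q$, which $d$ therefore generates. Hence each $U_i$ lies within one meta-state.

As $\mu_L-\mu_0=2\varepsilon$, there is an $i$ with $z_i\not\sim z_{i+1}$. Let $X$ be the meta-state of $z_{i+1}$. Then $p(X|u_i,a^*)=1/4$. All transition probabilities are multiples of $1/4$, so $p(X|u_{i+Lj},a^*)=1/4$ for all $j$. Thus, setting $x=1$ exactly when $s_{i,x}\in X$ solves $\Phi$. ∎

### 6.3 Simulating Rewards

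Let $\theta:=4\varepsilon/L\le1/5$. A *coin for a bit $b$* shows $1$ with probability $\frac12+\theta b$. A reward of $s_{i,x}$ can be generated from one toss of a coin for $\xi_i(x)$: with probability $1/2$ report the toss, and otherwise report an independent Bernoulli variable with mean $2\mu_i-\frac12$.

The next lemma is a form of the reduction from noisy leakage to random probing in [5].

**Lemma 2** *Let $\kappa\in(0,1)$ be rational, and let*
$$\nu:=\frac{\kappa^2}{2\theta^2}\ge\frac{\kappa^2K^2}{288\,\varepsilon^2}. \tag{5}$$
*A coin for $b$ can be simulated by an efficient procedure that initially marks the coin with probability $\kappa$, independently of $b$, and reads $b$ only if the coin is marked or is tossed more than $\nu$ times.*

*Proof* Let $P_b$ be the law of the first $\lfloor\nu\rfloor$ tosses. The divergence of $P_1$ from $P_0$ is at most $4\theta^2\nu$, so by Pinsker's inequality their total variation distance is at most $\kappa$. Let $Q$ be the distribution proportional to $\min\{P_0,P_1\}$. Then $(1-\kappa)Q\le P_b$, and we can write $P_b=(1-\kappa)Q+\kappa Q_b$ with a distribution $Q_b$.

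Draw the first $\lfloor\nu\rfloor$ tosses from $Q_b$ if the coin is marked and from $Q$ otherwise. Generate any later tosses from $b$. All weights depend only on the number of ones, so this takes polynomial time. ∎

It remains to encode 3-SAT so that the bits that are read can be supplied without knowing a solution.

### 6.4 Non-adaptive Learners

Call a random set $\Lambda$ *$\kappa$-sparse* if $\mathbb P(F\subseteq\Lambda)\le\kappa^{|F|}$ for every fixed set $F$. Computation that withstands random leakage at a constant rate is due to Ajtai [1]. The following lemma is a version for formulas. Its proof combines the masking of [12] and the local views of [11] with the recursion of Ananth, Ishai and Sahai [2].

**Lemma 3** *There are constants $c_0$ and $\kappa_0\in(0,1)$ with the following property. Given a 3-CNF formula $\varphi$ with $m$ clauses and $d\in\mathbb N$, one can construct an exact formula $\Phi$ of size at most $c_0^{d+1}m$ which is solvable if and only if $\varphi$ is satisfiable. In that case there is a random solution $\xi$ of $\Phi$ such that:*

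1. *A simulator, given only $\varphi$, $d$ and a set $\Lambda$ of variables, either aborts or outputs a sample of $\xi|_\Lambda$. Whether it aborts is determined by its input.*
2. *If $\Lambda$ is $\kappa_0$-sparse, the simulator aborts with probability at most $c_0m\,2^{-2^d}$.*

*The construction and the simulator take time polynomial in $c_0^dm$.*

*Proof* A *system* is a set of Boolean constraints on at most three variables each, in which every variable occurs at most three times. Using copies of variables joined by equalities, we turn $\varphi$ into a system $\Psi_0$ of size $O(m)$.

*One masking step.* We transform a system $\Psi$ into a system $\Psi'$. Replace each variable $x$ by six *shares* $x_1,\dots,x_6$, which represent their sum over $\mathbb F_2$. A constraint on $x,x',x''$ states that a multilinear polynomial $P$ vanishes. Substituting the sums gives $P=\sum_IP_I$, where $I=(i,j,k)$ ranges over $\{1,\dots,6\}^3$ and $P_I$ depends only on $x_i,x'_j,x''_k$. For constraints on fewer variables use shorter indices. Introduce a variable $y_e$ for each edge of the complete graph on the indices, and replace the constraint by the equations
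$$\sum_{e\ni I}y_e=P_I\qquad\text{for all }I. \tag{6}$$
By the parity fact, they are solvable in $y$ exactly when $P=0$. Writing each equation as a circuit of constant size, and copying variables where necessary, gives a system $\Psi'$. It is larger than $\Psi$ by at most a constant factor, and it is solvable if and only if $\Psi$ is.

A solution of $\Psi$ is *encoded* by choosing uniform shares with the right sums, and then a uniform solution $y$ of (6), independently for each constraint.

Each variable of $\Psi'$ is of one of two types. It may be a share or a copy of one, and then we say that it *touches* this share. Otherwise it is a function of the variables in one equation (6). We then assign it to this equation and say that it touches the at most three shares indexed by $I$. Each share is touched by at most $c_1$ variables, for a constant $c_1$. A set $\Lambda'$ of variables of $\Psi'$ *exposes* $x$ if it touches all six shares of $x$.

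*Simulating one step.* The encoded solution on $\Lambda'$ can be sampled from the values of the exposed variables alone. The touched shares of an unexposed variable are uniform, and the shares of an exposed variable are uniform subject to their sum.

For a given constraint, let $U$ be the set of indices to whose equations an element of $\Lambda'$ is assigned. Given all shares, the edge variables meeting $U$ are uniform subject to the equations at $U$. This is clear if $U$ contains all indices. Otherwise the graph outside $U$ is connected, and by the parity fact every such assignment has the same number of extensions. The equations at $U$ involve only touched shares, so we can sample from them by Gaussian elimination.

*Sparsity.* Let $\Lambda'$ be $\kappa$-sparse. To expose all variables in a set $F$ it has to touch $6|F|$ shares. So it must contain at least $2|F|$ out of at most $6c_1|F|$ given variables. By a union bound, the exposed set is $C\kappa^2$-sparse with $C:=2^{6c_1}$.

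*Recursion.* Apply the step $d$ times to obtain $\Psi_1,\dots,\Psi_d$, and translate $\Psi_d$ into an exact formula $\Phi$. Let $\xi$ arise from a fixed solution of $\Psi_0$ by repeated encoding.

Each variable of $\Phi$ is a function of at most three variables of $\Psi_d$, and each of the latter enters at most a constant number $c_2$ of these functions. If $\Lambda$ is $\kappa_0$-sparse, the set $\Lambda_d$ of variables of $\Psi_d$ on which it depends is therefore $2^{c_2}\kappa_0^{1/3}$-sparse, by the same union bound. Choose a rational $\kappa_0$ for which this number is at most $1/(2C)$.

Let $\Lambda_{j-1}$ be the set exposed by $\Lambda_j$. Each step squares the quantity $C\kappa$, so $\Lambda_0$ is $2^{-2^d}$-sparse. The simulator aborts if $\Lambda_0\ne\emptyset$, which has probability $O(m\,2^{-2^d})$. Otherwise it samples the values on $\Lambda_1,\dots,\Lambda_d$ and $\Lambda$ in turn. ∎

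*Proof of Theorem 3(i)* Let $\kappa:=\kappa_0/2$ and $c:=\kappa^3/5760$. Suppose that an efficient non-adaptive learner compresses with $cSAK^2/\varepsilon^2$ samples. By (5), this number is at most $\kappa\nu SA/20$.

Given $\varphi$ with $m$ clauses, set $S:=m^{\lceil2/\alpha\rceil}$ and $d:=\lceil\log_2\log_2(S^3)\rceil$. The formula $\Phi$ of Lemma 3 has size $m(\log S)^{O(1)}$, so that (4) holds for large $m$.

Assume that $\varphi$ is satisfiable. Consider the MDP of Section 6.2 in which the $\xi_i$ are independent copies of $\xi$, the action $a^*$ is uniformly random, and the states are labelled by a uniformly random permutation. Generate the rewards by Lemma 2, with one coin for each leaf $s_{i,x}$.

The learner's sample counts $N(s,a)$ are independent of all these choices. With probability at least $0.95$ we have $\sum_sN(s,a^*)\le\kappa\nu S$. In that case at most $\kappa S$ labels are *heavy*, meaning that $N(s,a^*)>\nu$. Condition on such counts and on $a^*$. Because of the random labelling, the set of heavy leaves is $\kappa$-sparse. The marks are independent of it, so that for each $i$ the set
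$$\Lambda^{(i)}:=\{x:\ s_{i,x}\text{ is heavy or its coin is marked}\}$$
is $2\kappa$-sparse. These sets are independent of the solutions, and only the bits $\xi_i|_{\Lambda^{(i)}}$ are ever read.

The reduction obtains these bits from $L$ independent runs of the simulator. The probability that one of them aborts is at most $Lc_0m/S^3=o(1)$. It then runs the learner, applies Lemma 1, and accepts only if this yields a solution of $\Phi$.

An unsatisfiable $\varphi$ is never accepted. A satisfiable one is accepted with probability at least $2/3-0.05-o(1)>1/2$. The running time is polynomial in $m$, so $\mathrm{NP}=\mathrm{RP}$. ∎

### 6.5 Adaptive Learners

An adaptive learner can concentrate on leaves of its choice, so we need a different encoding. We hide the satisfying assignment at the one violated equation of an unsatisfiable parity system on an expander. Such systems are classical in proof complexity [21]. Searching for a violated constraint by queries is studied in [16], and hiding a computation at a random position is an idea from [12].

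There is a rational $h\in(0,1]$ such that for every square $n$ one can efficiently construct a graph $G$ on $n$ vertices, with degrees at most $8$, in which at least $h\min\{|W|,n-|W|\}$ edges leave each vertex set $W$ [7]. Let $\chi$ be the indicator of a fixed vertex. For edge variables $y_e\in\mathbb F_2$ put
$$b_v=\chi_v+\sum_{e\ni v}y_e. \tag{7}$$
Then $\sum_vb_v=1$ in $\mathbb F_2$. Draw a uniform vertex $v^*$, and draw $y$ uniformly subject to $b$ being the indicator of $v^*$. To *probe* a vertex means to read the variables of its edges.

**Lemma 4** *A randomized procedure that adaptively probes $t\le hn/160$ vertices probes $v^*$ with probability at most $1/20$.*

*Proof* Delete the first $k\le t$ probed vertices from $G$. At most $8t$ edges of $G$ leave any union of the remaining components, so its size is at most $n/20$ or at least $19n/20$. Adding the components one at a time shows that one of them has at least $18n/20$ vertices, and hence at least $19n/20$. Call this component $R_k$. Then $R_0\supseteq R_1\supseteq\dots\supseteq R_t$.

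Condition on the procedure's randomness and on all edge variables with an endpoint outside $R_k$. This determines $R_{k+1}$, and by (7) it also determines whether $v^*\in R_k$. If so, then $v^*$ is uniform on $R_k$ by the parity fact, since $R_k$ is connected. It follows that $\mathbb 1\{v^*\in R_k\}/|R_k|$ is a martingale. Therefore
$$\frac1n=\mathbb E\left[\frac{\mathbb 1\{v^*\in R_t\}}{|R_t|}\right]\le\frac{\mathbb P(v^*\in R_t)}{19n/20}.$$
As no vertex of $R_t$ has been probed, the claim follows. ∎

*Proof of Theorem 3(ii)* Let $\varphi$ be a 3-CNF formula with $m$ clauses. Give each vertex $v$ its own copy $\mathbf x_v$ of the variables of $\varphi$. Impose the constraints (7) and, for each vertex $v$ and each clause $C$ of $\varphi$, the constraint
$$b_v=1\ \Longrightarrow\ C(\mathbf x_v).$$
Translate these constraints into an exact formula $\Phi$ of size at most $c_3mn$, for an integer constant $c_3$. Let $n$ be the largest square with $c_3mn\le S/(400L)$. In every solution some $b_v$ equals $1$, so $\Phi$ is solvable only if $\varphi$ is satisfiable.

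Each variable of $\Phi$ is *owned* by the vertex for which it was introduced. An edge variable is owned by one of its endpoints.

Assume that $\varphi$ is satisfiable. Draw $v^*$ and $y$ as above, let $\mathbf x_{v^*}$ be a fixed satisfying assignment, and let $\mathbf x_v=0$ for $v\ne v^*$. This defines a solution $\xi$ of $\Phi$. A variable owned by $v\ne v^*$ is a known function of the edge variables at $v$.

Consider the MDP of Section 6.2 with a fixed action $a^*$ and $\xi_0=\dots=\xi_{L-1}=\xi$. Use one coin for each variable $x$, shared by all leaves $s_{i,x}$, and apply Lemma 2 with $\kappa:=h/(6400\,c_3m)$. The reduction draws $v^*$ and $y$ and runs the learner, aborting when it has to read a variable owned by $v^*$. Up to that moment the simulation is exact and needs no satisfying assignment.

Suppose that the learner takes at most
$$T:=\frac{\nu hn}{320}=\Omega\left(\frac{SK}{m^3\varepsilon^2}\right) \tag{8}$$
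samples. Then at most $hn/320$ coins are tossed more than $\nu$ times. By Markov's inequality, with probability at least $0.95$ at most $hn/320$ coins are marked. Given such marks, the learner and the coins together form a procedure as in Lemma 4, where reading a variable is implemented by probing its owner. So the reduction aborts with probability at most $0.1$. As before, Lemma 1 yields a solution of $\Phi$ with probability at least $2/3-0.1>1/2$, and an unsatisfiable $\varphi$ is never accepted.

It remains to choose $S$. For $S:=m^{\lceil4/\min\{\alpha,\beta\}\rceil}$ we have $n\to\infty$, and (8) exceeds $S^{1-\beta}K/\varepsilon^2$ for large $m$. The reduction then runs in polynomial time. For $S:=2^{\lceil m^{0.8}\rceil}$, (8) exceeds $SK/(\varepsilon^2\log^4S)$ for large $m$, and the reduction runs in time $2^{o(m)}$. ∎

## 7 Discussion

### 7.1 Related Bounds in the Literature

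With $N$ samples of each pair, the transition confidence sets of [17] have radius of order $\sqrt{S/N}$, up to logarithms. An aggregation of connectivity $C$ thus needs about $C^2S/\varepsilon^2$ samples per pair to guarantee error $\varepsilon$. The efficient procedure given there, adapted from [6], has $C\le\sqrt S$ and may exceed the minimal size by a factor $2\sqrt S$. Under our assumption of $K$ classes, Theorem 2(i) returns at most $K$ meta-states from about $K^2/\varepsilon^2$ samples per pair. This is the cost of a chain of $K$ one-dimensional confidence intervals, and Theorem 3(i) shows that it cannot be avoided.

The hardness results of [4,6,14] concern models that are handed to the algorithm, and they do not bound a number of samples. Statistical limits for recovering hidden classes are known for block MDPs [13], which have additional structure.

Blanc, Koch, Strassle and Tan [3] derive tradeoffs between time and samples from NP-hardness, for concept classes built for this purpose. Their bounds hold for arbitrary output hypotheses, whereas ours use that the output is an aggregation. Thuot et al. [20] show that adaptive sampling removes a conjectured computational gap in clustering. In our problem it reduces the gap, but a part of it remains.

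### 7.2 Computational Considerations

UCAgg only merges states whose visit counts agree within a factor of two, which tends to level exploration among similar states. For the task of finding an aggregation, levelling all counts is expensive. A learner that takes at most $N$ samples of any pair can be made non-adaptive with $NSA$ samples. So by Theorem 3(i), an efficient learner whose counts all agree within a factor of two needs $\Omega(SAK^2/\varepsilon^2)$ samples, unless $\mathrm{NP}=\mathrm{RP}$. Routine (b) avoids this by deliberately uneven counts: it samples heavily only for the action being tested, and only at states close to the threshold.

### 7.3 Outlook

Our bounds concern finding an aggregation from a simulator. They do not imply lower bounds on regret, since a learner may act well without knowing any good aggregation.

Two questions remain within our setting. The first is whether the sample complexity without a time limit depends polynomially on $K$ when the supports are unrestricted and the aggregation need not be strong. The second is what can be done with few rounds of sampling, as routine (b) may use $K$ or more.
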